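# The optimal exponent for selecting convex sets in the Wulff problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n\ge3$. For every convex body $K\subset\mathbb R^n$ and every set of finite perimeter $E$ with $|E|=|K|=1$, we find a convex set $F$ of the same volume such that
$$P_K(E)-P_K(F)\ge c(n)\,|E\Delta F|^{5/4}.$$
We construct examples showing that the exponent $5/4$ cannot be lowered. For a generic $K\subset\mathbb R^3$ this is so even if the constant may depend on $K$.

In particular, the John domains in the selection principle of Su and Zhang can be taken convex. We also show that, for small $\epsilon$, a volume-constrained $\epsilon$-minimizer of $P_K$ fills its convex hull up to a fraction $C(n)\epsilon^4$, and that the power $4$ is sharp.

## 1. Introduction

Let $K\subset\mathbb R^n$, $n\ge 3$, be a convex body, meaning a nonempty bounded open convex set. No symmetry or smoothness is assumed. With $h(\nu):=\sup_{x\in K}x\cdot\nu$, the Wulff perimeter of a set $E$ of finite perimeter and finite volume is
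$$P_K(E)=\int_{\partial^*E}h(\nu_E)\,d\mathcal H^{n-1}.$$
It satisfies the Wulff inequality
$$P_K(E)\ge n|K|^{1/n}|E|^{1-1/n}.\tag{1.1}$$
For $|E|=|K|=1$, Figalli, Maggi and Pratelli [8] proved that
$$P_K(E)-P_K(K)\ge c(n)A(E)^2,\qquad A(E):=\min_x|E\Delta(x+K)|.\tag{1.2}$$

**Remark 1.1.** Translating $K$ does not change $P_K$, and $P_{LK}(LE)=|\det L|\,P_K(E)$ for invertible linear maps $L$. By John's lemma, when $|K|=1$ we may assume
$$B_{1/C(n)}\subset K\subset B_{C(n)}.\tag{1.3}$$

A selection principle, in the sense of Cicalese and Leonardi [5], trades a competitor $E$ in (1.2) for a nearby set with better geometry. Su and Zhang [14] showed that for arbitrary $K$ one can select John domains, which support a trace inequality. We ask how far this can be improved. Can one select a *convex* set $F$, and how much perimeter does one gain by passing from $E$ to $F$? Precisely, we look for the smallest $p$ such that, whenever $|E|=|K|=1$, some convex $F$ with $|F|=1$ satisfies
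$$P_K(E)-P_K(F)\ge c\,|E\Delta F|^{p}.\tag{1.4}$$

### 1.1. Literature: balls and crystals

By (1.2), the exponent $p=2$ is always admissible, with $F$ a translate of $K$. Figalli and Zhang obtained much more in two special cases.

- If $K$ is a polytope, then $p=1$ is admissible, with a constant depending on $K$ [9].
- If $K$ is a ball and $n\ge3$, then $p=1$ fails, but (1.4) holds with $t/|\log t|$ in place of $t^p$ for small $t=|E\Delta F|$ [10].

In both cases every $p>1$ works. We are not aware of an earlier result for general $K$ that gives $p<2$ or excludes some $p>1$.

The question is tied to the following class of sets, taken from [7, 9].

**Definition 1.2.** A set $E$ is an *$\epsilon$-minimizer* of $P_K$ if
$$P_K(E)\le P_K(G)+\epsilon\,(|K|/|E|)^{1/n}|E\Delta G|\qquad\text{whenever }|G|=|E|.$$

This is the volume-constrained counterpart of the $(\epsilon,r)$-minimizers in [14]. We identify $E$ with its set of points of density one. Figalli and Maggi [7] proved that, for small $\epsilon$, these sets are convex in the plane. In any dimension they showed that the boundary is within $C\epsilon^{1/n}$ of that of a Wulff shape.

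### 1.2. The optimal exponent

**Theorem 1.3.** *Let $n\ge3$. For every convex body $K\subset\mathbb R^n$ and every set of finite perimeter $E$ with $|E|=|K|=1$, there is a convex body $F$ with $|F|=1$ and*
$$P_K(E)-P_K(F)\ge c(n)\,|E\Delta F|^{5/4}.$$

The next theorem gives the matching lower bound on $p$.

**Theorem 1.4.** *Let $n\ge3$.*

*(i) For every small $\epsilon>0$ there are a convex polytope $K$ and a polyhedral $\epsilon$-minimizer $E$ of $P_K$, with $|E|=|K|=1$, such that $|E\Delta F|\ge c(n)\epsilon^4$ for all convex $F$. If in addition $|F|=1$, then*
$$P_K(E)-P_K(F)\le C(n)\min\{\epsilon^2,\ |E\Delta F|^{5/4}\}.$$

*(ii) There is a residual set of convex bodies $K_0\subset\mathbb R^3$, in the Hausdorff metric, for which $K=K_0\times(-1,1)^{n-3}$ has the following property. There are sets $E_k\to K$ in measure, with $|E_k|=|K|$ and $P_K(E_k)\to P_K(K)$, such that for all $p<5/4$, all $c>0$ and all large $k$,*
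$$P_K(E_k)-P_K(F)<c\,|E_k\Delta F|^p\qquad\text{for every convex }F\text{ with }|F|=|K|.$$

### 1.3. Applications: almost minimizers and the selection principle

**Theorem 1.5.** *Let $n\ge3$, let $K$ be a convex body, and let $E$ be an $\epsilon$-minimizer of $P_K$ with $|E|=|K|=1$ and $0<\epsilon\le\epsilon(n)$. Then*
$$|\operatorname{co}E\setminus E|\le C(n)\,\epsilon^4 .$$
*If $K$ satisfies (1.3), then also $(1-C(n)\epsilon)K\subset E-x\subset(1+C(n)\epsilon)K$ for some $x$.*

The power $4$ is sharp by Theorem 1.4(i). We make no claim about the Lipschitz regularity problem raised in [14].

Since $5/4<2$, we also obtain a convex version of [14, Proposition 1.6], with asymptotically no loss in the constant.

**Corollary 1.6.** *Let $n\ge3$, $|E_k|=|K|=1$ and $0<A(E_k)\to0$. Suppose that $P_K(E_k)-P_K(K)\le\delta_kA(E_k)^2$ with $\delta_k$ bounded. Then there are convex bodies $F_k$ of unit volume with $|E_k\Delta F_k|=o(A(E_k))$ and*
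$$P_K(F_k)-P_K(K)\le(1+o(1))\,\delta_kA(F_k)^2.$$

Indeed, Theorem 1.3 gives $F_k$ with $P_K(F_k)\le P_K(E_k)$ and $|E_k\Delta F_k|\le CA(E_k)^{8/5}$. Hence $A(F_k)/A(E_k)\to1$.

Several of our tools are classical. The use of the Gauss map of the convex hull goes back to Almgren [1], and Krummel and Maggi [11] derived sharp Euclidean stability estimates from it. Curvature bounds pass to the convex hull as in [2]. Parallel sets are estimated by the Heintze–Karcher method in the form of Montiel and Ros [12]. These tools lead to a bound of order $\epsilon^3$. The last factor of $\epsilon$ comes from a weighted comparison between the parallel sets of a minimizer and those of its hull. The example uses a homogeneous calibration, as in [9], and is akin to the facet breaking of [3].

Section 2 treats sets of almost constant mean curvature. Theorems 1.3 and 1.5 follow in Section 3, and Section 4 contains the examples. Standard facts about the penalized problem are verified in the Appendix.

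## 2. Sets with almost constant mean curvature

### 2.1. Preliminary

In this section $K$ is smooth and uniformly convex, $|K|=1$, and (1.3) holds. Constants depend only on $n$; the smoothness of $K$ is used only qualitatively. We write $P=P_K$ and omit $d\mathcal H^{n-1}$ from surface integrals.

On a hypersurface with outer normal $\nu$, let $z:=\nabla h(\nu)$. This is the point of $\partial K$ with outer normal $\nu$, so $z\cdot\nu=h(\nu)$. The tangential differential of $z$ is the product of $D^2h(\nu)$ and the shape operator. It has real eigenvalues $\kappa_1,\dots,\kappa_{n-1}$, which we call the curvatures. Their average is denoted by $\kappa$. On $\partial K$ all $\kappa_i$ equal $1$.

**Definition 2.1.** A bounded open set $G$ of finite perimeter is *regular* if:

1. $G$ is a smooth domain near each boundary point outside a closed $\mathcal H^{n-1}$-null set;
2. $G$ is a smooth domain near each boundary point touched by a ball from inside or from outside;
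3. $\kappa$ is bounded and, for every choice of origin,
$$P(G)=\int_{\partial G}\kappa\,x\cdot\nu.\tag{2.1}$$

The Minkowski formula (2.1) holds for all bounded $C^{1,1}$ domains. For a regular $G$ we set
$$D:=\operatorname{co}G,\quad \eta:=|D\setminus G|,\quad \Gamma:=\partial G\cap\partial D,\quad N:=\partial G\setminus\Gamma,\quad N':=\partial D\setminus\Gamma .$$

**Lemma 2.2.** *Let $G$ be regular. For $t>0$ consider any row of the following table.*

| set $X_t$ | map $\Phi_t(y)$ | factors |
|---|---|---|
| $G_t:=G+tK$ | $y+tz(y)$ | $1+t\kappa_i$ |
| $G_{-t}:=\{x: x+t\overline K\subset G\}$ | $y-tz(y)$ | $1-t\kappa_i$ |
| $W_t:=\{x:x+\overline G\subset tK\}$ | $tz(y)-y$ | $t\kappa_i-1$ |

*The volume $|X_t|$ is locally absolutely continuous in $t$. Its derivative is $P(X_t)$ in the first and third rows, and $-P(X_t)$ in the second.*

*For a.e. $t$, almost every $x\in\partial^*X_t$ equals $\Phi_t(y)$ for a smooth point $y\in\partial G$ with $\nu_G(y)=\nu_{X_t}(x)$ at which all the factors are nonnegative. In the third row $y\in\Gamma$. The Jacobian of $\Phi_t$ at $y$ is the product of the factors.*

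*Proof.* Let $\|\cdot\|$ be the gauge of $K$. The sets $X_t$ are sublevel or superlevel sets of the Lipschitz functions
$$\min_{y\in\overline G}\|x-y\|,\qquad \min_{y\notin G}\|y-x\|,\qquad \max_{y\in\overline G}\|x+y\|.$$
Suppose one of them is differentiable at $x$ with value $t>0$, and let $y$ attain the extremum. Then $x-tK$, $x+tK$ or $tK-x$, respectively, touches $\partial G$ at $y$. Hence $y$ is a smooth point.

The first order condition gives $x=\Phi_t(y)$ and shows that the gradient at $x$ is $\pm\nu_G(y)/h(\nu_G(y))$. The second order condition says that the factors are nonnegative. The coarea formula now gives the derivative of $|X_t|$. ∎

**Lemma 2.3.** *Let $G$ be regular.*

*(a) The boundary $\partial D$ is $C^{1,1}$. Its curvatures are nonnegative and agree with those of $\partial G$ a.e. on $\Gamma$. Their average satisfies $\kappa_D\le\max_\Gamma\kappa$ a.e., and one of them vanishes at a.e. point of $N'$.*

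*(b) For every continuous $\psi\ge0$ on the unit sphere,*
$$\int_{\partial K}\psi(\nu)\le\int_\Gamma\kappa^{n-1}\psi(\nu).\tag{2.2}$$

*(c) If $(1-a)K\subset G\subset(1+a)K$ with $a\le1/2$, then*
$$\eta\le Ca\,\mathcal H^{n-1}(N).\tag{2.3}$$

*Proof.* (a) The set $\Gamma$ is compact and consists of smooth points, so $G$ has interior balls of a fixed radius along $\Gamma$. Each $y\in\partial D$ is a convex combination $\sum\alpha_jy_j$ of points of $\Gamma$ lying in one supporting hyperplane. Hence $D$ has an interior ball of the same radius at $y$, and $\partial D$ is $C^{1,1}$.

Write $\partial D$ near $y$, and $\partial G$ near $y_j$, as graphs $g$ and $g_j$ over that hyperplane, centred at these points. Convexity of $D$ gives $0\le g\le\sum\alpha_jg_j$ near the origin. For a fixed normal, $\kappa$ is a linear and monotone function of the Hessian, so the bound on $\kappa_D$ follows. A point of $N'$ is interior to a segment in $\partial D$, which gives a vanishing curvature. Finally, two $C^{1,1}$ functions have equal Hessians a.e. on the set where they coincide.

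(b) The map $z:\Gamma\to\partial K$ is onto and preserves normals. Its Jacobian is $\prod\kappa_i\le\kappa^{n-1}$.

(c) The segment from the origin to a point of $D\setminus G$ lies in $D$ and meets $\partial G$, so it meets $N$. Thus $D\setminus G$ lies in the part of the cone over $N$ contained in $(1+a)K\setminus(1-a)K$. ∎

### 2.2. The distance to the convex hull

**Proposition 2.4.** *There is $\epsilon_0=\epsilon_0(n)>0$ with the following property. Let $G$ be regular, with $|G|=1$ and*
$$(1-\epsilon_0)K\subset G\subset(1+\epsilon_0)K,\qquad P(G)\le n+\epsilon_0 .\tag{2.4}$$
*Set $F:=|D|^{-1/n}D$. Assume that, for some $0<\epsilon\le\epsilon_0$ and some constant $\bar\kappa$,*
$$|\kappa-\bar\kappa|\le\epsilon,\qquad P(G)\le P(F)+\epsilon\eta.\tag{2.5}$$
*Then, after a translation,*
$$(1-C\epsilon)K\subset G\subset(1+C\epsilon)K,\qquad \eta\le C\epsilon^4,\qquad P(F)\le P(G)+C\epsilon^5.\tag{2.6}$$

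*Proof.* We write $o(1)$ for quantities that tend to $0$ with $\epsilon_0$, at a rate depending only on $n$. We may enlarge $\epsilon$ by a dimensional factor whenever convenient.

**Step 1: Normalization.** By (2.1), $|\bar\kappa-P(G)/n|\le C\epsilon$. Dilate $G$ by the factor $P(G)/n\in[1,1+\epsilon_0]$ and enlarge $\epsilon$. From now on,
$$P(G)=n|G|,\qquad |\kappa-1|\le\epsilon,\qquad 1\le|G|\le1+o(1).\tag{2.7}$$
The second condition in (2.5) becomes
$$P(D)\ge\big(P(G)-\epsilon\eta\big)\Big(1+\frac{\eta}{|G|}\Big)^{1-1/n}\ge P(G)+(n-1-C\epsilon-C\eta)\,\eta\ge P(G).\tag{2.8}$$
Taking $\psi=h$ in (2.2) gives $n\le(1+\epsilon)^{n-1}\big(P(G)-\int_Nh\big)$. Therefore
$$\mathcal H^{n-1}(N)=o(1).\tag{2.9}$$

**Step 2: $\partial G$ is within $C\epsilon$ of a translate of $\partial K$.** Let $r$ be the largest number such that $G$ contains a translate of $rK$. Let $R\ge1$ be the smallest number such that $G$ lies in a translate of $RK$. Put $\ell:=\max\{R-1,1-r\}=o(1)$. We claim that $\ell\le C\epsilon$.

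First place the origin so that $G\subset RK$, and let $\mu:=\max\{R,(1-\epsilon)^{-1}\}$. The weight $\mu h(\nu)-y\cdot\nu$ is nonnegative on $\partial G$, and its integral is $n(\mu-1)|G|$. At $x=y-tz(y)$ it equals $(\mu-t)h(\nu)-x\cdot\nu$. When the factors $1-t\kappa_i$ are nonnegative,
$$\prod(1-t\kappa_i)\le\big(1-t(1-\epsilon)\big)^{n-1}\le(\mu-t)^{n-1}.$$
Let $V(t):=|G_{-t}|$. Lemma 2.2, the area formula and the divergence theorem give, for a.e. $t\in(0,r)$,
$$-(\mu-t)V'-nV\le n(\mu-1)|G|\,(\mu-t)^{n-1}.$$
Divide by $(\mu-t)^{n+1}$ and integrate over $(0,r)$, using $V(0)=|G|$ and $V(r)=0$. This yields $\mu-r\le n\mu^n(\mu-1)$, so
$$1-r\le C(R-1+\epsilon).\tag{2.10}$$

Now suppose that $\epsilon\le\sigma\ell$, where $\sigma>0$ is small. Place the origin so that $(1-\ell)K\subset G$. Then $G\subset(1+C\ell)K$, and (2.3) and (2.9) give $\eta=o(1)\ell$.

The weight $y\cdot\nu-(1-\ell)h(\nu)$ is nonnegative on $\partial D$. By (2.8), its integral over $\Gamma$ is at most
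$$n|D|-(1-\ell)P(D)\le n\ell|G|+n\eta=n\ell\,(1+o(1)).$$
At $x=tz(y)-y$ this weight equals $(t-1+\ell)h(\nu)-x\cdot\nu$. Put
$$s:=t-\frac1{1+\epsilon},\qquad \ell':=\ell-\frac{\epsilon}{1+\epsilon},\qquad W(s):=|W_t|.$$
Then $t-1+\ell=s+\ell'$, and the Jacobian in the third row of Lemma 2.2 is at most $(1+\epsilon)^{n-1}s^{n-1}$. Hence
$$(s+\ell')W'-nW\le(1+\tau)\,n\ell's^{n-1},\qquad \tau:=C\sigma+o(1).$$
Equivalently,
$$\frac{d}{ds}\frac{W}{(s+\ell')^n}\le(1+\tau)\frac{d}{ds}\Big(\frac{s}{s+\ell'}\Big)^n .$$
The function $W$ vanishes at $s_0:=R-(1+\epsilon)^{-1}>0$, and $W(s)/s^n\to1$ as $s\to\infty$. Integration over $(s_0,\infty)$ gives $\big(s_0/(s_0+\ell')\big)^n\le\tau$. For small $\tau$ we conclude that $R-1\le2\tau^{1/n}\ell$.

Together with (2.10), this gives $\ell\le C(\tau^{1/n}+\sigma)\ell$, which is impossible when $\sigma$ and $\epsilon_0$ are small. The claim follows. After translating $G$ and enlarging $\epsilon$,
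$$(1-\epsilon)K\subset G\subset D\subset(1+\epsilon)K.\tag{2.11}$$

**Step 3: The noncontact sets have area $O(\epsilon^2)$.** Let $h_D$ be the support function of $D$. Apply (2.2) to $\psi=h_D-(1-\epsilon)h$, which lies between $0$ and $2\epsilon h$. The Wulff inequality for $P_D$ gives $\int_{\partial K}h_D\ge n|D|^{1/n}$. Therefore
$$n|D|^{1/n}-(1-\epsilon)n\le n|D|-(1-\epsilon)P(D)+C\epsilon^2.$$
By (2.11), $|D|=1+O(\epsilon)$ and $P(D)=n+O(\epsilon)$. Expanding, we get $P(D)\le1+(n-1)|D|+C\epsilon^2$. Since $\eta\le C\epsilon$, (2.8) gives the same inequality with $G$ in place of $D$. In view of (2.7),
$$|G|\le1+C\epsilon^2,\qquad P(G)\le n+C\epsilon^2.\tag{2.12}$$

On $\Gamma$ we have $|h(\nu)-x\cdot\nu|\le C\epsilon$. Thus (2.2) with $\psi=h$ gives
$$n\le P(G)-\int_Nh+(n-1)\int_\Gamma(\kappa-1)\,x\cdot\nu+C\epsilon^2 .$$
By (2.1) and (2.7), the integral of $(\kappa-1)\,x\cdot\nu$ over all of $\partial G$ vanishes. Its integral over $\Gamma$ is therefore at most $C\epsilon\,\mathcal H^{n-1}(N)$. Using (2.12) and then (2.3), we obtain
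$$\mathcal H^{n-1}(N)\le C\epsilon^2,\qquad \eta\le C\epsilon^3.\tag{2.13}$$

Extend the field $z$ of $\partial D$ to a $0$-homogeneous field $Z$. It takes values in $\overline K$, and $\operatorname{div}Z(\rho y)=(n-1)\kappa_D(y)/\rho$ for a.e. $y\in\partial D$ and $\rho>0$. Hence
$$P(D)-P(G)\le\int_{D\setminus G}\operatorname{div}Z\le(n-1+C\epsilon)\,\eta.\tag{2.14}$$
Since $\int_{N'}h=\int_Nh+P(D)-P(G)$, it follows that $\mathcal H^{n-1}(N')\le C\epsilon^2$.

From now on let $\mu:=1+\epsilon$. Subtracting the formulas (2.1) for $D$ and for $G$ gives
$$\int_{N'}(\mu-\kappa_D)\,x\cdot\nu=\int_N(\mu-\kappa)\,x\cdot\nu+n\mu\eta-\big(P(D)-P(G)\big)\le C\epsilon^3 .$$
On $\partial D$ we have $\kappa_D\le\mu$ and $x\cdot\nu\ge1/C$. Therefore
$$\int_{N'}(\mu-\kappa_D)\le C\epsilon^3.\tag{2.15}$$

**Step 4: The last factor of $\epsilon$.** Let $D_t:=D+tK$, and define
$$v(t):=|D_t|-|G_t|,\qquad \zeta(t):=nv(t)-(\mu+t)v'(t).$$
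Thus $v(0)=\eta$. Fix a large dimensional constant $\Lambda$, and take $\epsilon_0$ so small that $\Lambda^2\epsilon\le1$. We consider only $0<t\le\Lambda\epsilon$, so that $t^2\le\epsilon$. Put
$$e:=\epsilon\eta+\Lambda^2\epsilon^5.$$
The constants $C$ in this step do not depend on $\Lambda$. We estimate $\zeta$ from both sides.

*Upper bound.* The weight $\omega:=\mu h(\nu)-y\cdot\nu$ is nonnegative on $\partial G$, and $0\le\omega\le C\epsilon$ on $\partial D$. At $x=y+tz(y)$ it equals $\omega_t:=(\mu+t)h(\nu)-x\cdot\nu$. For a.e. $t$,
$$\zeta(t)=\int_{\partial^*G_t}\omega_t-\int_{\partial D_t}\omega_t .$$
The map $y\mapsto y+tz(y)$ is a bijection from $\partial D$ onto $\partial D_t$. Its Jacobian $J_t$ satisfies $J_t\ge1+(n-1)t\kappa_D$. For $G_t$ we use Lemma 2.2, bounding the Jacobian on $N$ by $(1+\mu t)^{n-1}$. The contributions of $\Gamma$ cancel, and so
$$\zeta(t)\le(1+\mu t)^{n-1}\Big(\int_N\omega-\int_{N'}\omega\Big)+\int_{N'}\omega\,\big((1+\mu t)^{n-1}-J_t\big).$$
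By (2.8),
$$\int_N\omega-\int_{N'}\omega=n\eta-\mu\big(P(D)-P(G)\big)\le(1+C\epsilon)\eta .$$
Moreover $(1+\mu t)^{n-1}-J_t\le(n-1)t(\mu-\kappa_D)+Ct^2$. By (2.15) and the bound on $\mathcal H^{n-1}(N')$, the last integral is at most $C(t\epsilon^4+t^2\epsilon^3)$. Hence
$$\zeta(t)\le\big(1+(n-1)t\big)\eta+Ce.\tag{2.16}$$
Since $\big((\mu+t)^{-n}v\big)'=-(\mu+t)^{-n-1}\zeta$, integrating (2.16) gives
$$v(t)\ge(1+t/\mu)^n(\eta-t\eta-Ce)\ge\big(1+(n-1)t\big)\eta-Ce.\tag{2.17}$$

*Lower bound.* Let $t>2\epsilon$. By (2.11), $D\subset G+2\epsilon K$. Every point of $D_t\setminus G_t$ therefore has the form $y+sz(y)$ with $y\in\partial D$ and $t-2\epsilon\le s<t$. Here $y\in N'$, since otherwise the point would lie in $\overline G+s\overline K\subset G_t$.

Outside $\overline D$, define a locally Lipschitz field by $\widetilde Z(y+sz(y)):=z(y)$. Its divergence is $\sum\kappa_i/(1+s\kappa_i)$, with the curvatures of $\partial D$ at $y$. On $N'$ at most $n-2$ of these are nonzero, and their sum is at most $(n-1)\mu$. By concavity of $\xi\mapsto \xi/(1+s\xi)$,
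$$v'(t)=P(D_t)-P(G_t)\le\int_{D_t\setminus G_t}\operatorname{div}\widetilde Z\le\frac{(n-1)\mu}{1+\frac{n-1}{n-2}(t-2\epsilon)}\,v(t).$$
The last fraction, multiplied by $\mu+t$, is at most $n-1-\frac{n-1}{n-2}t+C\epsilon$. Thus
$$\zeta(t)\ge(1+t-C\epsilon)\,v(t).\tag{2.18}$$

Combining (2.16)–(2.18) gives $t\eta\le Ce$ for a.e. $t\in(2\epsilon,\Lambda\epsilon)$. Letting $t\to\Lambda\epsilon$, we get
$$\Lambda\epsilon\eta\le C\epsilon\eta+C\Lambda^2\epsilon^5.$$
With $\Lambda=2C+3$ this proves $\eta\le C\epsilon^4$.

**Step 5: Conclusion.** By (2.7) and (2.14),
$$\Big(\frac{|G|}{|D|}\Big)^{1-1/n}P(D)\le P(G)+C\epsilon\eta\le P(G)+C\epsilon^5 .$$
By (2.12), the dilation in Step 1 had factor $1+O(\epsilon^2)$. Undoing it gives (2.6). ∎

## 3. Selection of convex sets

Let $K$ be as in Section 2. Take $u\in C_c^\infty(\mathbb R^n)$ with $0\le u\le1$ and $\int u\le2$, and set
$$d(G):=\|\chi_G-u\|_{L^1}=|G|+\int u-2\int_Gu.$$
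For $p\in\{1,5/4\}$ and $\gamma>0$, consider the problem
$$\min\{P_K(G)+\gamma\,d(G)^p:\ |G|=1\}.\tag{3.1}$$
The following lemma is proved in the Appendix.

**Lemma 3.1.** *If $\gamma\le\gamma(n)$, then (3.1) has a solution $G$. This set is regular, satisfies (2.4) after a translation, and obeys $|\kappa-\bar\kappa|\le p\gamma\,d(G)^{p-1}$ for some constant $\bar\kappa$.*

Let $s:=d(G)$, which is positive because $u$ is continuous. Let $F\subset D$ be the homothetic copy of $D$ of unit volume, as in Proposition 2.4. Then $|F\Delta G|\le2\eta$. Comparing $G$ with $F$ in (3.1) shows that (2.5) holds with
$$\epsilon=2p\gamma\,(s+2\eta)^{p-1}.\tag{3.2}$$

*Proof of Theorem 1.3.* Take $p=5/4$. By (3.2) and Proposition 2.4, $\eta\le C\gamma^4(s+2\eta)$. For small $\gamma$ this gives $2\eta\le s$. Consequently
$$d(F)\le2s,\qquad P_K(F)\le P_K(G)+C\gamma^5s^{5/4}.$$
Fix $\gamma=\gamma(n)$ so small that $C\gamma^4\le1/2$. Since $E$ is a competitor in (3.1),
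$$P_K(F)+\tfrac\gamma5\,d(F)^{5/4}\le P_K(G)+\gamma s^{5/4}\le P_K(E)+\gamma\,d(E)^{5/4}.\tag{3.3}$$

For a general $K$ satisfying (1.3), apply (3.3) to smooth uniformly convex bodies $K_j\to K$ of unit volume, and to functions $u_j\to\chi_E$ in $L^1$. We obtain convex bodies $F_j$ of unit volume with
$$P_K(F_j)+\tfrac\gamma5\,|E\Delta F_j|^{5/4}\le P_K(E)+o(1)\qquad\text{as }j\to\infty.$$
Their perimeters, and hence their diameters, are bounded. If a subsequence stays in a bounded region, Blaschke's selection theorem provides the required $F$. Otherwise $|E\Delta F_j|\to2$, and $F=K$ works by (1.1). ∎

*Proof of Theorem 1.5.* Take $K_j$ and $u_j$ as above, and let $G_j$ solve (3.1) with $p=1$ and $\gamma=2\epsilon$. The minimality of $G_j$, followed by that of $E$, gives
$$P_K(G_j)+2\epsilon|G_j\Delta E|\le P_K(E)+o(1)\le P_K(G_j)+\epsilon|G_j\Delta E|+o(1).$$
Hence $G_j\to E$ in measure. By (3.2), Proposition 2.4 applies to $G_j$ with parameter $4\epsilon$, and the inclusions in (2.6) pass to the limit. A subsequence of $\operatorname{co}G_j$ converges to a convex body of volume at most $1+C\epsilon^4$ whose closure contains $E$. ∎

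## 4. The examples

Call a convex polytope $Q\subset\mathbb R^3$ *admissible* if one vertex lies on exactly four facets and every other vertex lies on exactly three. A square pyramid is an example.

All pointed four-sided cones in $\mathbb R^3$ are linearly equivalent. So we may choose affine coordinates in which
$$Q\cap\{x_3<1\}=\{|x_1|<x_3,\ |x_2|<x_3,\ x_3<1\}.$$
For small $a>0$, obtain $K_a$ from $Q$ by moving the two facet planes $|x_1|=x_3$ to $|x_1|=x_3+a$. The apex then opens into an edge of length $2a$. Set
$$E_a:=Q\cap\{x_3+a|x_2|>a/2\}.$$
This is $Q$ with its apex cut off. The cut carries a shallow groove, whose length and width are of order $a$ and whose depth is of order $a^2$.

**Proposition 4.1.** *Let $I:=(-1,1)^{n-3}$, $K:=K_a\times I$ and $E:=E_a\times I$. For small $a$, with constants depending on $Q$ and $n$, we have $|E\Delta K|\le Ca$ and*
$$P_K(E)-P_K(G)\le C\min\{a^2,\ a|E\Delta G|\}\qquad\text{whenever }|G|=|E|,\tag{4.1}$$
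$$|E\Delta F|\ge ca^4\qquad\text{whenever $F$ is convex.}\tag{4.2}$$

*Proof.* **Step 1: A field on $\partial E_a$.** We construct a field $z$, Lipschitz on each facet of $E_a$, with three properties.

- (a) It maps each facet, with outer normal $\nu$, into the face of $\overline{K_a}$ on which $x\cdot\nu$ is maximal.
- (b) $|z(x)-x|\le Ca$, and the tangential divergence of $z$ is $2+O(a)$.
- (c) The jump of $z$ across any edge is parallel to that edge.

On $\{x_3\le1/2\}$, write $t=x_3$ and $w=x_2/x_3$, and put $b(w):=a/(2+2a|w|)$. The two facets of the groove are given by $t=b(w)$. Define
$$z_0(x):=a\frac{x_1}{t}\,e_1+\phi\,\frac xt,\qquad
t\phi:=\begin{cases}0&\text{on the groove},\\ t^2-b(w)^2&\text{on }\{|x_1|=x_3\},\\ (t-b(1))^2&\text{on }\{|x_2|=x_3\}.\end{cases}$$
Then $\max\{0,t-a\}\le\phi\le t$. Hence $z_0\in\overline{K_a}$ and $|z_0-x|\le Ca$.

The four lateral facets are mapped into the corresponding facets of $K_a$. The groove is mapped into the short edge of $K_a$, on which $x\cdot(0,\pm a,-1)$ is maximal. The field jumps only across the four lateral edges, and there the jump is a multiple of $x$. So (a) and (c) hold.

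The tangential divergence of $z_0$ is as follows, where $\partial_t$ is taken along rays from the origin:

- on the groove, it is $a/t=2+2a|w|$;
- on $\{|x_1|=x_3\}$, it is $t^{-1}\partial_t(t\phi)=2$;
- on $\{|x_2|=x_3\}$, it is $a/t+t^{-1}\partial_t(t\phi)=2+2a\,b(1)/t$, with $t\ge b(1)$.

This proves (b) for $z_0$.

The polytope $Q\cap\{x_3>1/4\}$ is simple. For small $a$, the polytope $K_a\cap\{x_3>1/4\}$ therefore has the same combinatorial type, with vertices displaced by $O(a)$. Triangulate the facets of the former, and extend the correspondence of vertices affinely. This gives a continuous field $z_1$ satisfying (a) and (b) on $\partial E_a\cap\{x_3\ge1/4\}$.

Let $\chi(x_3)$ be a Lipschitz cutoff equal to $1$ for $x_3\le1/4$ and to $0$ for $x_3\ge1/2$. Since $|z_0-z_1|\le Ca$ on the overlap, the field $z:=\chi z_0+(1-\chi)z_1$ satisfies (a)–(c).

**Step 2: A calibration.** Move the origin to $(0,0,1/2)$, translating the values of $z$ accordingly. Now $E_a$ is star-shaped with respect to every point of a fixed ball about the origin. Moreover
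$$(1-C_1a)K\subset E\subset K .$$
Define $Y(\rho y):=\rho z(y)$ for $y\in\partial E_a$ and $\rho>0$. By (c), the jumps of $Y$ are tangential, so $\operatorname{div}Y$ has no singular part. By (a) and (b),
$$\operatorname{div}Y=\operatorname{div}_{\rm tan}z+\frac{z\cdot\nu}{y\cdot\nu}=3+O(a),\qquad |Y(x)-x|\le Ca|x|.$$

Let $g$ be the gauge function of the star-shaped set $E$. For $(x,x')\in\mathbb R^3\times\mathbb R^{n-3}$, set
$$Z(x,x'):=\frac{(Y(x),x')}{g(x,x')}.$$
Then $Z\in\overline K$, and $Z\cdot\nu_E=h(\nu_E)$ a.e. on $\partial E$. Euler's identity for $g$ gives $\operatorname{div}Z=(n-1+O(a))/g$.

Put $J(G):=P_K(G)-(n-1)|G|$ and $K^\pm:=(1\pm C_1a)K$. If $K^-\subset G\subset K^+$, the divergence theorem, applied to mollifications of $Z$, gives
$$P_K(G)-P_K(E)\ge\int(\chi_G-\chi_E)\operatorname{div}Z.$$
Since $g=1+O(a)$ on $E\Delta G$, this implies
$$J(E)\le J(G)+Ca|E\Delta G|.\tag{4.3}$$

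**Step 3: General competitors.** Choose $C_2$ so that the dilate $\lambda K$ of volume $|E|$ satisfies $|E\Delta\lambda K|\le C_2a$. Let $G$ be any set with $|E\Delta G|\le C_2a$. Put $G_1:=G\cup K^-$ and $G_2:=G_1\cap K^+$.

Apply submodularity of $P_K$, and then (1.1) to $G\cap K^-$ and to $G_1\cup K^+$. This gives
$$P_K(G_1)-P_K(G)\le P_K(K^-)-P_K(G\cap K^-)\le(n-1+Ca)\,|K^-\setminus G|,$$
$$P_K(G_2)-P_K(G_1)\le P_K(K^+)-P_K(G_1\cup K^+)\le-(n-1-Ca)\,|G\setminus K^+|.$$
Thus $J(G_2)\le J(G)+Ca|E\Delta G|$. Also $|E\Delta G_2|\le|E\Delta G|$. Since (4.3) holds for $G_2$, it holds for $G$ with a larger constant.

Taking $G=\lambda K$ gives $P_K(E)\le P_K(\lambda K)+Ca^2$. By (1.1), this is the first bound in (4.1). The second bound follows from (4.3) if $|E\Delta G|\le C_2a$, and from the first bound otherwise.

**Step 4: Distance from convex sets.** Return to the original coordinates and substitute
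$$x=(aX_1,\ aX_2,\ a/2+a^2X_3).$$
This change of variables has Jacobian $a^4$. In the box $(-\frac14,\frac14)^3\times I$, the set $E$ becomes $\{X_3>-|X_2|\}$, which does not depend on $a$. This set is not equivalent to a convex set, and the convex subsets of the box form a compact family in $L^1$. This proves (4.2). ∎

*Proof of Theorem 1.4.* (i) Take $Q$ to be a square pyramid and $a=\epsilon/C$, and dilate $K$ and $E$ to unit volume. By (4.1), $E$ is an $\epsilon$-minimizer. By (4.2), $a\le C|E\Delta F|^{1/4}$ for convex $F$. Inserting this in (4.1) gives the assertion.

(ii) Admissible polytopes are dense among convex bodies in $\mathbb R^3$. To see this, start from a simple polytope and cut off one vertex by a four-sided cone that is close to a half-space and has its apex inside the polytope. Then translate the old facet planes slightly and generically.

For $k\ge4$, let $p_k:=5/4-1/k$. Let $U_k$ be the set of convex bodies $K_0\subset\mathbb R^3$ for which, with $K=K_0\times I$, some bounded set $E$ with $|E|=|K|$ satisfies
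$$|E\Delta K|+P_K(E)-P_K(K)<\frac1k,\qquad \sup_F\Big(P_K(E)-P_K(F)-\frac1k|E\Delta F|^{p_k}\Big)<0.$$
Here the supremum runs over convex $F$ with $|F|=|K|$.

The set $U_k$ is open. A small change of $K_0$ multiplies all Wulff perimeters by factors uniformly close to $1$, and we may dilate $E$ and $F$ to match the new volume. Only sets $F$ of bounded perimeter matter in the supremum, so both strict inequalities persist.

The set $U_k$ is dense. Fix an admissible $Q$, take $K$ and $E$ from Proposition 4.1, and dilate $E$ to volume $|K|$. For convex $F$, the number $\delta:=|E\Delta F|$ is at least $ca^4$. Since $0\le4(p_k-1)<1$, for small $a$ we have
$$P_K(E)-P_K(F)\le Ca\delta\le\frac{\delta^{p_k}}{2k}.$$
The supremum above is then at most $-(ca^4)^{p_k}/(2k)$. Hence $K_a\in U_k$ for small $a$, and $K_a\to Q$ as $a\to0$.

By Baire's theorem, $\bigcap_kU_k$ is a dense $G_\delta$ set. Each of its elements has the property stated in (ii). ∎

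## Appendix A. Proof of Lemma 3.1

**Step 1: Existence.** Let $G_j$ be a minimizing sequence converging locally in measure to $G_\infty$, and put $m:=1-|G_\infty|$. Cut along suitable large spheres and apply (1.1) to the outer parts. This gives
$$\liminf P(G_j)\ge P(G_\infty)+nm^{1-1/n}.$$
If $m=0$, take $G=G_\infty$. Otherwise choose $\rho$ with $|\rho K\setminus G_\infty|=m$, and take $G:=G_\infty\cup\rho K$. By submodularity and (1.1),
$$P(G)\le P(G_\infty)+n\rho^{n-1}-n(\rho^n-m)^{1-1/n}\le P(G_\infty)+nm^{1-1/n}.$$
Also $|G|=1$ and $\int_Gu\ge\lim\int_{G_j}u$, so $d(G)\le\lim d(G_j)$. Hence $G$ solves (3.1).

**Step 2: Closeness to $K$.** We follow [7]. Since $d\le3$ on sets of unit volume, $G$ is a $2\gamma$-minimizer. Hence $P(G)\le n+4\gamma$, and (1.2) gives $|G\Delta K|\le C\sqrt\gamma$ after a translation.

Let $m(\rho):=|G\setminus\rho K|$ for $1<\rho<2$. Comparing $G$ with the dilate of $G\cap\rho K$ of unit volume gives $P(G)\le P(G\cap\rho K)+Cm$. For a.e. $\rho$ we also have
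$$P(G\cap\rho K)+P(G\setminus\rho K)\le P(G)+C|m'|.$$
With (1.1) and the smallness of $m$, these imply $m^{1-1/n}\le C|m'|$. Therefore $G\subset(1+C\gamma^{1/(2n)})K$.

The same argument, with $m(\rho):=|\rho K\setminus G|$ and the dilate of $G\cup\rho K$, gives $(1-C\gamma^{1/(2n)})K\subset G$. So (2.4) holds for small $\gamma$.

**Step 3: Partial regularity.** Dilating local competitors to restore their volume shows that $G$ is an almost minimizer of $P$ without volume constraint. For smooth uniformly convex $K$, the following facts about such sets are standard [4, 6].

- They satisfy two-sided density estimates, so they have an open representative with $\mathcal H^{n-1}(\partial G\setminus\partial^*G)=0$.
- Their blow-ups subconverge, together with their boundaries, to local minimizers of $P$.
- The boundary is $C^{1,\alpha}$ near each point at which some blow-up coincides with a half-space near the origin. This includes all points of $\partial^*G$.

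By the Lagrange multiplier rule, the first variation of $P$ at $G$ along any smooth field $X$ equals $(n-1)\int_{\partial G}\kappa\,X\cdot\nu$, where
$$(n-1)(\kappa-\bar\kappa)=p\gamma\,d(G)^{p-1}(2u-1)$$
for some constant $\bar\kappa$. This gives the bound on $\kappa$, and it gives (2.1) on taking $X=x$. By Schauder theory, the $C^{1,\alpha}$ part of $\partial G$ is smooth.

**Step 4: Touched points are smooth.** This is the strong maximum principle argument of [13]. Suppose a ball touches $G$ from outside. Any blow-up $U$ at the contact point is a local minimizer contained in a half-space, say $\Pi=\{x_n<0\}$, and $0\in\partial U$.

We use the following observation, in which closures are understood in the measure-theoretic sense. Suppose that $S\subset\Pi$, that $0\in\overline S$, and that removing bounded subsets from $S$ never decreases its $P_K$-perimeter. Then $\partial\Pi\subset\overline S$.

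Indeed, no smooth hypersurface with $\kappa>0$ can touch $S$ from outside. So the function
$$x'\mapsto\max\big\{-1,\ \sup\{x_n:(x',x_n)\in\overline S\}\big\}$$
is a viscosity subsolution of the equation $\kappa=0$ for graphs. That equation is uniformly elliptic for bounded gradients, and the function attains its maximum $0$. By Hopf's barrier argument it vanishes identically. The observation also holds with $-K$ in place of $K$.

Applied to $S=U$, the observation gives $\partial\Pi\subset\partial U$. By the facts in Step 3, almost every point of $\partial\Pi$ is then a $C^1$ point of $\partial U$, and near such a point $U=\Pi$.

Now take $S:=\Pi\setminus U$. Its closure meets $\partial\Pi$ in an $\mathcal H^{n-1}$-null set. Hence, locally,
$$P_K(\Pi\setminus S')=P_K(\Pi)+P_{-K}(S')\qquad\text{for all }S'\subset S\text{ of locally finite perimeter}.$$
By the minimality of $U$, removing bounded subsets from $S$ never decreases its $P_{-K}$-perimeter. Since $\partial\Pi\not\subset\overline S$, the observation forces $0\notin\overline S$.

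Thus $U=\Pi$ near the origin, and the contact point is smooth by Step 3. For a ball touching from inside, apply the same argument to the complement of $G$ and to $-K$. ∎

## References

[1] F. Almgren, *Optimal isoperimetric inequalities*. Indiana Univ. Math. J. 35 (1986), 451–547.

[2] O. Alvarez, J.-M. Lasry, P.-L. Lions, *Convex viscosity solutions and state constraints*. J. Math. Pures Appl. 76 (1997), 265–288.

[3] G. Bellettini, M. Novaga, M. Paolini, *Facet-breaking for three-dimensional crystals evolving by mean curvature*. Interfaces Free Bound. 1 (1999), 39–55.

[4] E. Bombieri, *Regularity theory for almost minimal currents*. Arch. Ration. Mech. Anal. 78 (1982), 99–130.

[5] M. Cicalese, G. P. Leonardi, *A selection principle for the sharp quantitative isoperimetric inequality*. Arch. Ration. Mech. Anal. 206 (2012), 617–643.

[6] G. De Philippis, F. Maggi, *Regularity of free boundaries in anisotropic capillarity problems and the validity of Young's law*. Arch. Ration. Mech. Anal. 216 (2015), 473–568.

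[7] A. Figalli, F. Maggi, *On the shape of liquid drops and crystals in the small mass regime*. Arch. Ration. Mech. Anal. 201 (2011), 143–207.

[8] A. Figalli, F. Maggi, A. Pratelli, *A mass transportation approach to quantitative isoperimetric inequalities*. Invent. Math. 182 (2010), 167–211.

[9] A. Figalli, Y. R.-Y. Zhang, *Strong stability for the Wulff inequality with a crystalline norm*. Comm. Pure Appl. Math. 75 (2022), 422–446.

[10] A. Figalli, Y. R.-Y. Zhang, *Strong stability of convexity with respect to the perimeter*. arXiv:2307.01633.

[11] B. Krummel, F. Maggi, *Isoperimetry with upper mean curvature bounds and sharp stability estimates*. Calc. Var. Partial Differential Equations 56 (2017), Art. 53.

[12] S. Montiel, A. Ros, *Compact hypersurfaces: the Alexandrov theorem for higher order mean curvatures*. In: Differential Geometry, Pitman Monogr. Surveys Pure Appl. Math. 52 (1991), 279–296.

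[13] B. Solomon, B. White, *A strong maximum principle for varifolds that are stationary with respect to even parametric elliptic functionals*. Indiana Univ. Math. J. 38 (1989), 683–691.

[14] W. Su, Y. R.-Y. Zhang, *Sobolev trace inequalities on John domains and its applications*. arXiv:2406.06906.
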